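\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\rel}[1]{\mathtt{#1}^o}
\newcommand{\fresh}{\mathbf{fresh}\;}
\newcommand{\Nil}{\mathtt{Nil}}
\newcommand{\Cons}{\mathtt{Cons}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\poly}{\mathrm{poly}}

\title{Universality of Interleaving Search\\ for Relational Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universality of Interleaving Search}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to repeated answers and polynomial overhead, which search behaviors can be programmed in pure core \textsc{miniKanren} under the interleaving semantics of Rozplokhas, Vyatkin and Boulytchev. They are those of arbitrary algorithms which inspect the query by unifiability tests and satisfy a weak fairness condition. The reason is that a pure program can use the scheduler to learn whether a unification would fail. It follows that every relation has an equivalent pure definition which, on all queries, finds answers within a polynomial of the time taken by any proof-producing search procedure. If some algorithm finds a solution of every solvable query in polynomial time, then a pure definition does so too, and it terminates on the same queries as the original one. Programs with cut can be imitated by pure programs for a number of steps which is a tower of exponentials in the overhead. In contrast, we give a relation for which every pure definition needs exponentially many steps to reach the first answer under depth-first or breadth-first search, while polynomially many suffice under interleaving.
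\end{abstract}

\section{Introduction}

The promise of relational programming is that one definition serves all directions: any part of any argument may be left unknown. In \textsc{miniKanren} this promise holds logically. Rozplokhas, Vyatkin and Boulytchev~\cite{RVB} gave an operational semantics for its interleaving search~\cite{KSFS} and proved that the search finds every solution. Efficiency is a different matter. An order of conjuncts which suits one direction is often very bad for another~\cite{Byrd}, and a pure program has no construct for asking which direction it is running in. One can take a disjunction of several specialized definitions, but this may destroy termination, and a term of size $n$ can be partially known in exponentially many ways. The usual remedies are to add impure constructs, to change the search, or to specialize the program for each use.

In this paper we ask how much is lost without these remedies. If the cost is the time needed to find answers, we show that the loss is at most polynomial. We work with the unmodified semantics of~\cite{RVB} over a finite set of constructors, and compare pure relations with \emph{solvers}, which are arbitrary algorithms allowed to test whether a unification with the query would succeed.

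First, we prove that every solver is simulated by a pure relation. The results appear in the same order with polynomial overhead, and all other answers are postponed for a tower of exponentials of steps (Theorem~\ref{thm:sim}). Second, we derive a characterization: up to repetitions and polynomial overhead, pure relations are the same as solvers which never postpone a possible answer for longer than such a tower (Theorem~\ref{thm:char}).

We then give applications. Every relation has a pure definition which is polynomially optimal among proof-producing search procedures, in all directions at once (Corollary~\ref{cor:opt}). Polynomial-time search for solutions can be added to a relation without changing the set of queries on which it terminates (Theorem~\ref{thm:term}). Cut can be imitated up to a tower-high horizon (Corollary~\ref{cor:cut}). Finally, the simulation is specific to interleaving: under depth-first or breadth-first search no rewriting achieves it (Theorem~\ref{thm:sep}).

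These are results about expressive power, and the programs we build are not meant for practical use. Our bounds concern the time until an answer appears. We claim no polynomial bound on the time until the search ends.

\section{The Language}
\label{sec:lang}

In this section we recall the semantics of~\cite{RVB} and collect some elementary facts about time.

We fix a finite set of constructors which contains the constant $\Nil$ and the binary $\Cons$. Numbers are written in unary, with $0=\Nil$ and $S(t)=\Cons(\Nil,t)$. The size $|t|$ of a term is its number of nodes. Goals have the forms
\[
t_1\equiv t_2,\qquad g_1\wedge g_2,\qquad g_1\vee g_2,\qquad \fresh x\,.\,g,\qquad R(t_1,\dots,t_k).
\]
Conjunction associates to the left. A \emph{relation} is a relational symbol together with a finite set of definitions built from these constructs only. All polynomials have natural coefficients. We put $\tw(0)=1$ and $\tw(n+1)=2^{\tw(n)}$.

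An \emph{environment} $e$ consists of a substitution and a counter of allocated variables. A state is $\st{g,e}$, $s_1\oplus s_2$, $s\otimes g$, or the terminal state $\Diamond$. Each transition is either silent ($\circ$) or labeled by an environment, called an \emph{answer}. The state $\st{t_1\equiv t_2,e}$ goes to $\Diamond$ in one step. This step gives $e$ extended with the most general unifier if there is one, and is silent otherwise. Allocating a fresh variable and unfolding a call take one silent step each. The other rules are
\[
\st{g_1\vee g_2,e}\xrightarrow{\circ}\st{g_1,e}\oplus\st{g_2,e},\qquad
\st{g_1\wedge g_2,e}\xrightarrow{\circ}\st{g_1,e}\otimes g_2,
\]
\[
\frac{s_1\xrightarrow{l}s_1'}{s_1\oplus s_2\xrightarrow{l}s_2\oplus s_1'}\qquad
\frac{s\xrightarrow{\circ}s'}{s\otimes g\xrightarrow{\circ}s'\otimes g}\qquad
\frac{s\xrightarrow{e}s'}{s\otimes g\xrightarrow{\circ}\st{g,e}\oplus(s'\otimes g)}
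\]
where $s\oplus\Diamond$ means $s$ and $\Diamond\otimes g$ means $\Diamond$. We call the state $\st{g,e}$ created by the last rule a \emph{thread}. Steps are numbered from $1$, and $\len(s)\le\infty$ is the number of steps in the trace of $s$. Environments are considered up to renaming of variables, which does not affect timing.

Several arguments can be packed into one, so the relations we query are unary. A \emph{query} is any term $q$. To run $R$ on $q$ is to evaluate $R(q)$ with the empty substitution. An answer with substitution $\sigma$ is then identified with the term $q\sigma$, up to renaming. The denotation $\sem{R}$ is the set of ground terms satisfying $R$ in the least Herbrand model. The set $\Sol(q)$ of \emph{solutions} consists of the ground instances of $q$ in $\sem R$. By soundness and completeness~\cite[Theorems 1 and 2]{RVB}, the solutions of $q$ are exactly the ground instances of the answers of $R$ on $q$.

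We also use the ordinary left-to-right \emph{search tree}. A node is a list of goals with an environment, and its children result from processing the first goal. A disjunction gives two children, a failed unification gives none, and all other cases give one. A node with the empty list is a \emph{success node}. A leaf $\st{g,e}$ of a state, followed by the goals of the products above it, is such a node. A transition replaces one node by its children, and success nodes become answers. Hence the trace is finite iff the tree is finite.

In the tree of the most general query (a variable), we call the value of that variable at a node the \emph{pattern} of the node. We use the standard \emph{lifting} property: the tree of $q$ is a copy of the part of this tree where the patterns unify with $q$, and the value of $q$ at a node is its most general common instance with the pattern.

\begin{lemma}[Timing]\label{lem:time}
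\begin{enumerate}
\item $\len(s_1\oplus s_2)=\len(s_1)+\len(s_2)$ and $\len(s\otimes g)=\len(s)+\sum_e\len(\st{g,e})$, where $e$ ranges over the answers of $s$ with multiplicities.
\item In $s_1\oplus s_2$ the summands alternate, starting with $s_1$, until one of them ends. In particular, step $i$ of either summand is made by step $2i$ of the sum.
\item Let $s$ give $e$ at step $i$, and let $\st{g,e}$ give $e'$ at step $u$. Then $s\otimes g$ gives $e'$ by step $2^i(u+1)-1$. If $e$ is the first answer of $s$, it does so by step $i+2u-1$. Every answer of $s\otimes g$ comes from a thread in this way.
\item The answer of a success node at depth $N$ appears before step $\tw(N)$.
\end{enumerate}
\end{lemma}

Suppose a definition distinguishes finitely many mutually exclusive patterns of a ground argument. Then its trace is the trace of the selected case with a bounded number of silent steps inserted. This gives the familiar way to compute on ground data.

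\begin{lemma}[Ground computation]\label{lem:ground}
For every polynomial-time function $f$ on tuples of ground terms there is a relation $f^o$ with the following property. Called with ground inputs and an unbound output variable, it terminates in polynomially many steps with exactly one answer. This answer binds the output to the value of $f$ and affects no other existing variable. The answer can also be delayed by any given polynomial number of steps.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Solvers}

We now describe the impure procedures with which relations will be compared.

A \emph{constraint} $E$ is an equation $l=r$ between terms over special variables $v_0,v_1,\dots$, whose indices are written in unary. A system of equations is packed into one equation using $\Cons$. The variable $v_0$ stands for the query. We say that $E$ is \emph{consistent} with $q$ if $l[q/v_0]$ and $r[q/v_0]$ are unifiable. In that case $q\sqcap E$ is the result of applying their most general unifier to $q$.

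\begin{definition}
A \emph{solver} $M$ is a deterministic Turing machine without input which has two additional instructions. It can \emph{test} a constraint, receiving a one-bit reply, and it can \emph{emit} a constraint.
\begin{itemize}
\item In the run of $M$ \emph{on $q$}, a reply is $1$ iff the tested constraint is consistent with $q$. The \emph{results} of the run are the terms $q\sqcap E$ for the emitted $E$ which are consistent with $q$.
\item A constraint is \emph{$t$-possible} if $M$ emits it at step $t$ for some sequence of replies, truthful or not.
\item $\sem M$ is the set of ground terms consistent with some possible constraint.
\end{itemize}
\end{definition}

A test binds nothing, and a solver may act on a negative reply. This is enough to find out everything about the query. By an \emph{algorithm} we mean a Turing machine which receives the text of $q$, with variables numbered by first occurrence, and prints instances of $q$.

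\begin{lemma}[Reading the query]\label{lem:read}
For every algorithm $A$ there is a solver $M_A$ whose results on $q$ are the terms printed by $A$ on $q$, in the same order. A term printed at step $t$ is produced within $\poly(|q|+t)$ steps. Every $t$-possible constraint of $M_A$ has the form $v_0=a$, where $|a|\le t$ and $A$ prints $a$ on some query.
\end{lemma}

\begin{proof}
The solver keeps a term $w$ which generalizes $q$ and whose variables, called holes, are pairwise distinct. Initially $w$ is a single hole. For an unexamined hole and each constructor $C$, it fills the hole with $C$ applied to new holes and tests whether the resulting term unifies with $q$. If $q$ has a constructor at this position, exactly one test succeeds. If $q$ has a variable there, all tests succeed, and there are at least two. The solver expands the hole if exactly one reply is positive, and otherwise marks it as a variable.

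When all holes are marked, the solver takes each pair of them, fills one with $0$ and the other with $1$, and tests again. The test fails iff the two holes carry the same variable. Each hole receives the name of the first earlier hole reported equal to it, or a new name if there is none. This recovers $q$ with $O(|q|^2)$ tests. With arbitrary replies the procedure either does not stop or recovers some query.

The solver then runs $A$. For each printed term $a$ it emits $v_0=a$, with the variables of $a$ renamed to $v_1,v_2,\dots$. As $a$ is an instance of $q$, the result is $a$.\qed
\end{proof}

\section{Testing by Interleaving}
\label{sec:test}

By lifting, the \emph{set} of answers of a pure goal cannot grow because a unification fails. The \emph{order} of answers can react to a failure, since a failed branch stops taking turns and its neighbor then runs twice as fast. In this section we turn this observation into an implementation of the test instruction. The goal we build gives both replies, but the true one comes almost at once and the false one extremely late.

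We need branches which live long and yet terminate. Fix a Turing machine which, on the unary input $k$, halts after at least $\tw(k)$ steps. Let $\rel{tick}(c,c')$ be its one-step relation on configurations, defined by cases without recursion. A \emph{clock of length $F$} is a ground configuration from which the machine makes exactly $F$ steps. Define
\[
\begin{array}{rcl}
\rel{spin}(c)&=&\fresh c'.\,(\rel{tick}(c,c')\wedge\rel{spin}(c'))\\
\rel{drip}(c,z)&=&z\equiv0\;\vee\;\fresh c'.\,(\rel{tick}(c,c')\wedge\rel{drip}(c',z)).
\end{array}
\]
We write $\delta^m g$ for $g$ preceded by $m$ introductions of unused fresh variables. For a constant $K$ chosen below, we abbreviate three goals:
\[
\begin{array}{rcl}
\mathit{race}&=&\big((l\equiv r\wedge\rel{spin}(c))\vee\delta^{2K}(b\equiv0)\big)\;\vee\;\delta^{3K}(b\equiv1)\\
\mathit{flood}&=&z\equiv1\;\vee\;\rel{drip}(c,z)\\
\mathit{gate}&=&z\equiv1\;\vee\;\rel{spin}(c).
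\end{array}
\]
The test is a race followed by $k$ floods and gates:
\[
\begin{array}{l}
\rel{test}(k,c,l,r,b)=(k\equiv0\wedge\mathit{race})\;\vee\\
\qquad\fresh k'\,z\,.\,\big(k\equiv S(k')\wedge((\rel{test}(k',c,l,r,b)\wedge\mathit{flood})\wedge\mathit{gate})\big).
\end{array}
\]

Let $c$ be a clock of length $F$. The traces of $\rel{spin}(c)$, $\mathit{flood}$ and $\mathit{gate}$ are finite and longer than $F$. The goal $\rel{spin}(c)$ has no answers. The gate has one answer if $z=1$ and none if $z=0$. For unbound $z$, the flood gives $z=1$ at step $2$ and then gives $z=0$ another $F+1$ times. Each unfolding of $\rel{drip}$ contributes a bounded number of steps and gives its answer before the next unfolding begins. So there is an integer constant $\gamma\geq 1$ such that the $i$-th answer of the flood appears by step $\gamma i$ for all $i\le F$. We choose an integer $\mu\ge1$ with $2^{\mu-1}\ge\gamma\mu+3$ and put $K=\gamma\mu+2$.

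\begin{lemma}[Test]\label{lem:test}
Let $c$ be a clock of length $F\ge\max(\tw(k),2K+1)$, let $l,r$ be any terms, and let $b$ be an unbound variable not occurring in their values. Then $\rel{test}(k,c,l,r,b)$ terminates with exactly two answers. One binds $b$ to $0$, the other binds it to $1$, and neither affects any other existing variable. The first answer appears within $O(k+1)$ steps and has $b=1$ iff $l$ and $r$ are unifiable. The second appears after step $\tw(k)$.
\end{lemma}

We split the proof into a base case and a step. Let a state have exactly two answers, at steps $t<t'$. We say that it has \emph{lead $L$} if $t'\ge t+L$ or $t'>F$. Inserting silent steps preserves a lead.

\begin{lemma}[Race]\label{lem:race}
The goal $\mathit{race}$ terminates with two answers, which bind only $b$. The first appears by step $6K+3$ and has $b=1$ iff $l$ and $r$ are unifiable. The lead is $K-2$.
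\end{lemma}

\begin{proof}
Call the two outer disjuncts $g_0$ and $g_1$. The only answer of $g_1$ is $b=1$, at its step $3K+1$. The only answer of $g_0$ is $b=0$. If $l$ and $r$ do not unify, the first disjunct of $g_0$ ends after two steps, and the answer comes at step $1+2+(2K+1)=2K+4$ of $g_0$. If they unify, this disjunct lasts more than $2K+1$ steps, and the answer comes at step $1+2(2K+1)=4K+3$.

Until the first answer of the race, step $i$ of $g_0$ is its step $2i$, and step $i$ of $g_1$ is its step $2i+1$. In the first case $b=0$ appears at step $4K+8\le 6K+3$, when $g_1$ still needs $K-2$ steps. In the second case $b=1$ appears at step $6K+3$, when $g_0$ still needs $K+2$ steps.\qed
\end{proof}

The winner now uses its lead to put idle threads in front of the loser. Each of them halves the loser's speed.

\begin{lemma}[Amplification]\label{lem:amp}
Let $s$ terminate with exactly two answers, both leaving $z$ unbound. Let the first appear at step $t$, with lead $L$. Then $(s\otimes\mathit{flood})\otimes\mathit{gate}$ terminates with the same two answers extended by $z=1$, in the same order. The first appears at step $t+6$, with lead $2^{\lfloor L/\gamma\rfloor}-6$.
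\end{lemma}

\begin{proof}
Put $s_1=s\otimes\mathit{flood}$ and $s_2=s_1\otimes\mathit{gate}$. Termination follows from Lemma~\ref{lem:time}(1). Each flood has exactly one answer which passes the gate, so $s_2$ has the two stated answers.

After step $t$, the state $s_1$ is the sum of the first flood thread and a product. This thread answers at its second step. The intervening step is silent, because the next step of any product is. So the first answer of $s_1$ has $z=1$ and appears at step $t+3$. By the same argument for the gate, it is the first answer of $s_2$, at step $t+6$.

Let the second answers of $s$ and $s_2$ appear at steps $t'$ and $T$ of their respective traces. We may assume $T\le F$. Then $t'\le F$, and so $t'\ge t+L$. After step $t$ of $s_1$, the first flood thread alternates with the rest of $s$ and moves first. When $s$ makes its step $t'$, this thread has therefore made at least $L$ steps and given at least $m=\lfloor L/\gamma\rfloor$ answers. In $s_2$, each of these answers has started a gate thread. A gate thread lasts more than $F$ steps, so none of them has ended by step $T$.

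Consider the step of $s_2$ in which $s$ makes its step $t'$. It is silent, and its number exceeds $t$. It is made by a substate lying under $m$ nested sums whose other summands are those gate threads. The second answer of $s_2$ requires a further step of the same substate. Each of the $m$ sums alternates between its summands until step $T$, so successive steps of the substate are at least $2^m$ steps apart. Hence $T\ge t+2^m=(t+6)+(2^m-6)$.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:test}]
We argue by induction on $k$, proving also that the lead is $\gamma\mu\,\tw(k)$. The case $k=0$ is Lemma~\ref{lem:race}. For the step we apply Lemma~\ref{lem:amp}. With $x=\tw(k)\ge1$ we have $\mu x\ge\mu-1+x$, and so
\[
2^{\mu x}-6\;\ge\;(2^{\mu-1}-3)\,2^x\;\ge\;\gamma\mu\,\tw(k+1).
\]
Each level of recursion delays the first answer by a bounded number of steps. Since both $F$ and the lead are at least $\tw(k)$, the second answer appears after step $\tw(k)$.\qed
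\end{proof}

\section{Equivalence of Relations and Solvers}
\label{sec:equiv}

We can now state the simulation. It has a parameter $h$, which lets us postpone unwanted answers at polynomial cost.

\begin{theorem}[Simulation]\label{thm:sim}
For every solver $M$ and polynomial $p$ there are a binary relation $\rel{main}$ and a polynomial $\rho$ with the following properties. Let $h$ be any number and $R_h(x)=\rel{main}(h,x)$. Then $\sem{R_h}=\sem M$, and the answers of $R_h$ on any query $q$ split into two subsequences.
\begin{itemize}
\item The \emph{regular} answers are the results of $M$ on $q$, with the same order and multiplicities. A result produced at step $t$ appears by step $\rho(h+t)$.
\item Each \emph{stray} answer is $q\sqcap E$ for some $t$ and some $t$-possible $E$, and it appears after step $\tw(h+p(t))$.
\end{itemize}
\end{theorem}

There is one more obstacle. Every test leaves live branches behind, and they take half of the time from the goal which follows. Running $n$ tests by tail recursion would thus cost $2^n$ steps. We instead build a conjunction of $n$ tests nested \emph{to the left}. The true answer then climbs out of the product which holds the leftovers, and it keeps half of all steps throughout. This requires knowing $n$ in advance, so we simulate $M$ in rounds of doubling length.

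We encode configurations of $M$ as ground terms which include a step counter and a log of the emitted constraints with their times. The initial configuration is $u_0$, and a halted machine makes idle steps. Terms over $v_0,v_1,\dots$ also have ground codes. By Lemma~\ref{lem:ground} we have relations for the following functions.
\begin{itemize}
\item $\mathtt{ask}(u)$ is the code of $\Cons(l,r)$, where $l=r$ is the constraint tested by the next step. If this step is not a test, we use $0=0$.
\item $\mathtt{move}(u,b)$ is the next configuration for the reply $b$. The reply is ignored if the step is not a test.
\item $\mathtt{window}(m,u)$ is the code of the list of all $\Cons(l,r)$ such that $l=r$ was emitted after step $m$, in the order of emission.
\item $\mathtt{height}(n)=n+p(n)$, and $\mathtt{clock}(k)$ is a clock of length at least $\tw(k)$.
\end{itemize}
We also need a decoder, which is defined in Appendix~\ref{app}. Let $d$ be the code of a term, and let $w,y$ be new variables. The goal $\rel{build}(d,\Cons(x,w),y)$ terminates in $\poly(|d|)$ steps with one answer. It binds $y$ to the encoded term, with $x$ in place of $v_0$ and distinct new variables in place of the other $v_i$. It does not instantiate $x$. A round is defined as follows.
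\[
\begin{array}{l}
\rel{step}(k,c,x,u,u')=\fresh d\,w\,y\,l\,r\,b\,.\,\big(\rel{ask}(u,d)\wedge\rel{build}(d,\Cons(x,w),y)\\
\qquad{}\wedge y\equiv\Cons(l,r)\wedge\rel{test}(k,c,l,r,b)\wedge\rel{move}(u,b,u')\big)\\[1mm]
\rel{run}(j,k,c,x,u')=(j\equiv0\wedge u'\equiv u_0)\;\vee\\
\qquad\fresh j'\,u\,.\,\big(j\equiv S(j')\wedge(\rel{run}(j',k,c,x,u)\wedge\rel{step}(k,c,x,u,u'))\big)\\[1mm]
\rel{emit}(y)=\fresh l\,r\,y'.\,\big(y\equiv\Cons(\Cons(l,r),y')\wedge(l\equiv r\vee\rel{emit}(y'))\big)\\[1mm]
\rel{round}(m,n,x)=\fresh k\,c\,u\,d\,w\,y\,.\,\big(\rel{height}(n,k)\wedge\rel{clock}(k,c)\\
\qquad{}\wedge\rel{run}(n,k,c,x,u)\wedge\rel{window}(m,u,d)\\
\qquad{}\wedge\rel{build}(d,\Cons(x,w),y)\wedge\rel{emit}(y)\big)
\end{array}
\]

\begin{lemma}[Round]\label{lem:round}
There are a number $n_*\ge1$ and a polynomial $B$ such that the following holds for $n\ge n_*$, $m<n$ and any $q$. The goal $\rel{round}(m,n,q)$ terminates. Its answers are the terms $q\sqcap E$, one for each sequence of $n$ replies and each emission under this sequence, at a step in $(m,n]$, of a constraint $E$ consistent with $q$. The answers for the truthful sequence appear within $B(n)$ steps, in the order of emission. All others appear after step $\tw(n+p(n))$.
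\end{lemma}

\begin{proof}
Put $k=n+p(n)$ and $H=\tw(k)$. For large $n$, the clock is long enough for Lemma~\ref{lem:test}. Then $\rel{step}$, given a ground $u$, terminates with two answers, one for each reply, and does not instantiate $q$. By induction, $\rel{run}(j,\dots)$ terminates with one answer for each sequence of $j$ replies. The goal $\rel{emit}$ tries the equations of its list in separate branches. It does so in order, since each unification is made before the recursive call is unfolded, and it takes $O(n)$ steps. This proves termination and the description of the answers.

Say that a goal \emph{commits} to $e$ in $t$ steps if its first answer is $e$, this answer appears by step $t$, and all other answers appear after step $H$. Suppose that $g_1$ commits to $e_1$ in $t$ steps, that $g_2$ started in $e_1$ commits to $e_2$ in $t'$ steps, and that $t+2t'\le H$. Then
\[
g_1\wedge g_2\ \text{ commits to } e_2 \text{ in } t+2t' \text{ steps.}\tag{$*$}
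\]
Indeed, $e_2$ appears in time by Lemma~\ref{lem:time}(3). Any other answer needs more than $H$ steps of $g_1$ or more than $H$ steps of $\st{g_2,e_1}$.

All ground inputs of the auxiliary relations have size $\poly(n)$, so these relations commit in $\poly(n)$ steps. By Lemma~\ref{lem:test}, a test commits to the true reply in $O(k)$ steps. Four applications of $(*)$ show that $\rel{step}$ commits to the true successor configuration in $B_0(n)$ steps, for some polynomial $B_0$. Hence $\rel{run}(j,\dots)$ commits to the true configuration in $T_j$ steps, where
\[
T_0=O(1),\qquad T_j\le T_{j-1}+2B_0(n)+O(1).
\]
Four more applications show that the conjunction preceding $\rel{emit}$ commits in $\poly(n)$ steps. All these time bounds lie below one polynomial in $n$. We take $n_*$ so large that this polynomial is at most $\tw(n)\le H$ for $n\ge n_*$, which justifies every use of $(*)$.

By Lemma~\ref{lem:time}(3), the first thread of $\rel{emit}$ gives all its answers within $O(n)$ further steps. Every other thread of $\rel{emit}$ starts after step $H$.\qed
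\end{proof}

\begin{proof}[of Theorem~\ref{thm:sim}]
Let $\rel{double}(n,n')$ compute $n'=2n$, with the answer delayed until after step $B(n)$. Let the polynomial $D(n)$ bound the length of its trace. Define
\[
\begin{array}{l}
\rel{rounds}(m,n,x)=\rel{round}(m,n,x)\;\vee\\
\qquad\fresh n'.\,(\rel{double}(n,n')\wedge\rel{rounds}(n,n',x))\\[1mm]
\rel{main}(h,x)=\rel{rounds}(0,S^{n_*}(h),x).
\end{array}
\]
Put $n_i=2^i(h+n_*)$ for $i\ge0$ and $n_{-1}=0$. Round $i$ handles the steps in $(n_{i-1},n_i]$, and these intervals partition the positive integers. We call an answer regular if it comes from the truthful sequence of its round, and stray otherwise. By Lemma~\ref{lem:round}, the regular answers correspond one-to-one to the results of $M$. A ground query has an answer iff it is consistent with some possible constraint, so $\sem{R_h}=\sem M$.

In the $i$-th call of $\rel{rounds}$, the left disjunct gives its regular answers during its first $B(n_i)$ steps. The right disjunct is silent during its own first $B(n_i)$ steps. Since they alternate, the regular answers of round $i$ precede those of all later rounds. Thus the order is preserved.

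By Lemma~\ref{lem:time}(2,3), an answer given at step $\tau$ of call $j+1$ appears by step $4\tau+2D(n_j)+4$ of call $j$. So the regular answers of round $i$ appear within $O(4^i(B(n_i)+D(n_i)))$ steps. If step $t$ of $M$ belongs to round $i$, then $n_i\le h+n_*+2t$. Together with $4^i\le n_i^2$, this gives the polynomial $\rho$.

A stray answer of round $i$ comes from a $t$-possible constraint with $t\le n_i$. It appears after step $\tw(n_i+p(n_i))\ge\tw(h+p(t))$.\qed
\end{proof}

A stray answer is harmless if the solver has already produced the same term. This suggests a condition on solvers, and the condition turns out to be exact.

\begin{definition}
A solver $M$ is \emph{fair} if there is a polynomial $p$ such that, whenever a $t$-possible constraint $E$ is consistent with a query $q$, the run of $M$ on $q$ produces the result $q\sqcap E$ within $\tw(p(t))$ steps.
\end{definition}

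Let each of $X$ and $Y$ be a relation or a solver. We say that $X$ \emph{implements} $Y$ if there is a polynomial $\rho$ such that two conditions hold on every query. First, the streams of $X$ and $Y$ coincide after deleting all terms which repeat earlier ones up to renaming. Second, a term produced by $Y$ at step $t$ is produced by $X$ by step $\rho(t)$.

\begin{theorem}[Characterization]\label{thm:char}
Every fair solver is implemented by a relation, and every relation is implemented by a fair solver.
\end{theorem}

\begin{proof}
Let $M$ be fair with the polynomial $p$. Apply Theorem~\ref{thm:sim} to $M$ and $p+1$. Then choose $h$ such that $\rho(N)\le2^N$ for all $N\ge\tw(h)$. Consider a stray answer $q\sqcap E$, with $t$ as in Theorem~\ref{thm:sim}, and put $N=\tw(h+p(t))$. We have $N\ge h+\tw(p(t))$. By fairness, the same term appears as a regular answer by step
\[
\rho(h+\tw(p(t)))\le\rho(N)\le2^N=\tw(h+p(t)+1).
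\]
The stray answer appears later. Thus all stray answers are repetitions, and $R_h$ implements $M$.

Conversely, let $R$ be a relation. The solver simulates the transition system from the goal $R(v_0)$, keeping a list of equations in place of each substitution. At a unification it appends the equation and tests the resulting list. At a call it introduces new variables for the formal parameters and appends equations defining them, which keeps the terms small. For each answer of the whole state it emits the corresponding list. After $t$ transitions there are $O(t)$ leaves, each with $O(t)$ equations of bounded size. So the simulation takes polynomial time, and on $q$ it reproduces the answers of $R$ exactly.

Let $E$ be $t$-possible. Whatever the replies were, $E$ lists the equations along a sequence of at most $t$ goal reductions ending with the empty list of goals. If $E$ is consistent with $q$, this sequence is a successful branch of the search tree of $q$, with the answer $q\sqcap E$. By Lemma~\ref{lem:time}(4), this answer appears before step $\tw(t)$. The solver produces it within $\poly(\tw(t))\le\tw(t+O(1))$ steps, so it is fair.\qed
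\end{proof}

Repetitions have to be ignored in this theorem. Consider the fair solver which emits $v_0=\Cons(v_1,0)$ and then emits $v_0=\Cons(0,v_1)$ unless the query is $\Cons(0,0)$. By lifting, a relation with these two answers on the most general query answers $\Cons(0,0)$ twice.

Unifiability of a system of equations is decidable in polynomial time~\cite{PW}. The second half of the proof therefore also shows that polynomially many steps can be executed in polynomial time, if answers are represented with sharing.

\section{Applications}

\subsection{Optimal Programs and the Order of Answers}

A relation $P$ can be converted into Horn clauses~\cite{RVB}. A \emph{proof} of $P(a)$ is a sequence of instances of these clauses in which every body atom is the head of an earlier member and the last head is $P(a)$. A \emph{search procedure} for $P$ is an algorithm which accompanies each printed term $a$ with a proof of $P(a)$. It may find proofs in any way, for example by reordering conjuncts at run time, by tabling, or by a method special to $P$.

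\begin{corollary}[Optimality]\label{cor:opt}
For every relation $P$ there are a relation $P^*$ with $\sem{P^*}=\sem P$ and an exponent $c$ with the following property. For every search procedure $A$ for $P$ there is a constant $C_A$ such that, on every query $q$, a term which $A$ has printed and proved by step $t$ is an answer of $P^*$ within $C_A(|q|+t)^c$ steps.
\end{corollary}

\begin{proof}
We use Levin's universal search~\cite{Levin}. An algorithm $U$ runs all Turing machines on $q$ and gives the $i$-th one a share $2^{-i}$ of the time. Within this share it checks each output, and prints it if it is an instance of $q$ with a correct proof. Simulation and checking take polynomial time, with a degree independent of $i$. Since proofs are sound, $\sem{M_U}\subseteq\sem P$. Equality holds because one of the machines enumerates all proofs. Now apply Lemma~\ref{lem:read} and Theorem~\ref{thm:sim} with $h=0$.\qed
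\end{proof}

For ground answers, the order can be prescribed almost freely, and separately for each query.

\begin{corollary}[Prescribed order]
Let $Z$ be a set of ground terms and $p$ a polynomial. Suppose that on every query $q$ an algorithm $A$ prints exactly the instances of $q$ in $Z$, each instance $z$ within $\tw(p(|z|))$ steps. Then some relation with denotation $Z$ has the same streams as $A$, up to repetitions. A term printed at step $t$ appears within $\poly(|q|+t)$ steps.
\end{corollary}

\begin{proof}
A $t$-possible constraint of $M_A$ is $v_0=z$ with $z\in Z$ and $|z|\le t$. If it is consistent with $q$, then $z$ is an instance of $q$, and so $|q|\le t$. Hence $M_A$ produces $z$ within $\poly(t+\tw(p(t)))$ steps. Thus $M_A$ is fair, and Theorem~\ref{thm:char} applies.\qed
\end{proof}

\subsection{Preservation of Termination}

The relation $\rel{main}$ never terminates, although each of its rounds does. We can recover termination by attaching the rounds to the search tree of a given program. In the next theorem, $\kappa=1$ is the problem of finding one solution, and $\kappa=\infty$ is enumeration.

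\begin{theorem}\label{thm:term}
Let $P$ be a relation, $Q$ a set of queries closed under instantiation, and $\kappa\in\{1,2,\dots,\infty\}$. Suppose that an algorithm prints only solutions for $P$. Suppose also that for all $q\in Q$ and finite $k\le\kappa$ it prints $\min(k,|\Sol(q)|)$ distinct solutions within $\poly(|q|+k)$ steps. Then there is a relation $P^*$ such that:
\begin{enumerate}
\item $\sem{P^*}=\sem P$, and $P^*$ terminates on exactly the same queries as $P$;
\item for all such $q$ and $k$, the answers of $P^*$ in the first $\poly(|q|+k)$ steps have at least $\min(k,|\Sol(q)|)$ distinct ground instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be the algorithm and $p$ its polynomial time bound. Take $\rel{round}$, $n_*$ and $\rel{double}$ as in Section~\ref{sec:equiv}, for the solver $M_A$.

We represent a goal by the number of its occurrence in the program, paired with the list of values of its free variables. The initial goal $P(x)$ counts as an occurrence. Let $\rel{child}(s,s')$ relate the list of goals at a node of the search tree to the lists at its children. It has one disjunct for each occurrence, and two for a disjunction. A disjunct matches the head of $s$, performs the unification or allocation required by that goal, if any, and forms $s'$. This definition is not recursive, so its traces have bounded length. Define
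\[
\begin{array}{l}
\rel{walk}(s,n,x)=(s\equiv\Nil\vee\rel{round}(0,n,x))\;\vee\\
\qquad\fresh n'\,s'.\,\big(\rel{double}(n,n')\wedge(\rel{child}(s,s')\wedge\rel{walk}(s',n',x))\big)
\end{array}
\]
and let $P^*(x)=\rel{walk}(s_0,n_*,x)$, where $s_0$ represents the list $[P(x)]$.

The calls of $\rel{walk}$ on $q$ correspond one-to-one to the nodes of the search tree of $P$ on $q$. The value of $x$ in a call is the value of the query at the node, and $n=2^jn_*$ at depth $j$. The unifications $s\equiv\Nil$ give all answers of $P$, and the rounds give only solutions. So $\sem{P^*}=\sem P$. All calls of $\rel{round}$, $\rel{double}$ and $\rel{child}$ terminate. By Lemma~\ref{lem:time}(1), $P^*$ terminates iff the tree is finite. This proves the first claim.

By Lemma~\ref{lem:time}(2,3), an answer given at step $\tau$ by a child call appears by step $O(\tau+D(n))$ in its parent. Hence, for calls of depth at most $j$, all answers of $s\equiv\Nil$ and all regular answers of the rounds appear within $\poly(2^j)$ steps of $P^*$.

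Fix $q\in Q$ and $k$, and put $N=p(|q|+k)$. Let $j$ be least such that $2^jn_*$ steps suffice for $M_A$ to read any query of size at most $N$ and simulate $p(N+k)$ steps of $A$. Then $2^j\le\poly(|q|+k)$. Let $z$ be one of the first $\min(k,|\Sol(q)|)$ distinct solutions printed by $A$ on $q$. We have $|z|\le N$. By completeness, $z$ is an instance of the answer of some successful branch.

If this branch has length at most $j$, its answer appears in time. Otherwise, let $q'$ be the value of the query at its node of depth $j$. Then $q'$ is an instance of $q$ and $z$ is an instance of $q'$, so $q'\in Q$ and $|q'|\le N$. The round at this node gives in time either $k$ distinct solutions of $q'$, or all its solutions, including $z$. If the former happens for some $z$, the second claim holds. If it never happens, every such $z$ is covered in time, and the claim holds again.\qed
\end{proof}

In particular, if $P$ is refutationally complete (it terminates on all queries without solutions), then so is $P^*$.

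\subsection{Cut}

In the semantics of SLD resolution with cut from~\cite{RVB}, a substitution affects control only through the success or failure of unifications. So the solver from the second half of the proof of Theorem~\ref{thm:char} can simulate this semantics as well. It need not be fair. Its possible constraints still come from branches of the program in which every cut is read as success. Theorem~\ref{thm:sim} gives the following, for red cuts as well as green ones.

\begin{corollary}\label{cor:cut}
For every program with cut there are a pure relation $\rel{main}$ and a polynomial $\rho$ such that the following holds for all $h$ and $q$. The answers of the program on $q$ appear in order among the answers of $\rel{main}(h,q)$, and one found at step $t$ appears by step $\rho(h+t)$. All other answers appear after step $\tw(h)$ and are answers of the program with its cuts erased.
\end{corollary}

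By Lemma~\ref{lem:read}, the claims about order and timing also hold for any algorithm, with the bound $\rho(h+|q|+t)$. This covers interpreters for \texttt{var}, negation as failure and committed choice.

The horizon is optimal up to a polynomial inside the tower. Suppose that a relation imitating \texttt{var} succeeds on a variable within $N$ steps and leaves it unbound. By lifting and Lemma~\ref{lem:time}(4), it wrongly succeeds on $\Nil$ before step $\tw(N)$.

\subsection{SLD Resolution and Other Static Strategies}

Our construction relies on the query changing the order in which the surviving nodes are visited. We now show that some such effect is necessary.

Call a strategy \emph{static} if, for every relation, there is a linear order $\prec$ on the tree of the most general query with two properties. Ancestors precede their descendants. On any query, a node is visited only after all $\prec$-smaller nodes in the tree of that query. Depth-first search, breadth-first search and iterative deepening by levels are static.

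Call a list of $2n$ bits \emph{paired} if it consists of $n\ge1$ blocks, each $01$ or $10$. Let $Z$ be the set of terms $\Cons(u,v)$ where one of $u,v$ is a paired list and the other is a list of zeros of the same length. An \emph{$n$-query} is a term $\Cons(u,v)$ where $u$ and $v$ are lists of length $2n$ whose entries are bits or pairwise distinct variables.

\begin{theorem}[Separation]\label{thm:sep}
Under interleaving search, some relation with denotation $Z$ answers every solvable $n$-query within $\poly(n)$ steps. For every relation with denotation $Z$, every static strategy and every $n\ge1$, there is a solvable $n$-query which gets no answer until at least $(2^n-1)/n$ nodes have been visited.
\end{theorem}

\begin{proof}
An $n$-query is solvable iff one of its lists contains no $1$ and the other has no block $00$ or $11$. A solution is then found by inspection. Let an algorithm print one solution on such queries and nothing on other queries. Lemma~\ref{lem:read} and Theorem~\ref{thm:sim} give the first claim. The denotation is all of $Z$ because each member of $Z$ is itself a solvable query.

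For the second claim, consider the members of $Z$ whose lists have length $2n$. Call them \emph{left} or \emph{right} according to which list is paired. For two such terms let $z\,\&\,z'$ be their bitwise conjunction. Their least general common generalization~\cite{Plotkin} keeps the common bits, has one variable at all positions where they read $(0,1)$, and has another where they read $(1,0)$. Setting both variables to $0$ shows that any pattern with instances $z$ and $z'$ also has the instance $z\,\&\,z'$.

We may assume that each ground query $z$ gets an answer, since otherwise we are done. The first success node visited on $z$ is then the $\prec$-least success node whose pattern has the instance $z$. Denote it by $\ell(z)$. Choose $z^*$ with the greatest $\ell(z^*)$. By symmetry, assume that $z^*$ is left. For $1\le i\le n$, obtain $q_i$ from $z^*$ by putting distinct variables in place of all ones of the left list and all bits of the right list outside block $i$. The only solution of $q_i$ is $z^*$. Hence no success node in the tree of $q_i$ precedes $\ell(z^*)$.

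Let $z\ne z'$ be right terms, and let them differ in block $i$. Then $z\,\&\,z'$ has a zero left list and has $00$ in block $i$ of the right list. So it is an instance of $q_i$ and is not in $Z$. The latter implies $\ell(z)\ne\ell(z')$. The former implies that every common ancestor of $\ell(z)$ and $\ell(z')$ lies in the tree of $q_i$.

The search tree is at most binary, so the paths to the $2^n$ leaves $\ell(z)$ with right $z$ have $2^n-1$ branching nodes. Each of these nodes precedes $\ell(z^*)$ and lies in the tree of some $q_i$. For some $i$, at least $(2^n-1)/n$ of them lie in the tree of $q_i$, and all of those are visited before its first answer.\qed
\end{proof}

Thus pure \textsc{Prolog} and \textsc{miniKanren} define the same sets, but no translation from the latter to the former preserves polynomial time to the first answer.

\section{Related Work}

The semantics we use, with its soundness and completeness and its variants for SLD resolution and cut, is due to Rozplokhas, Vyatkin and Boulytchev~\cite{RVB}. The closest later work is the study of scheduling complexity by Rozplokhas and Boulytchev~\cite{RB22}. It estimates the cost of a given terminating program, and it contains the length formulas of Lemma~\ref{lem:time}(1). We instead ask what the best program for a relation can do. Pfingsten and Hemann~\cite{PH} give a semantics in which branches are switched only at calls, and use it to explain surprising orders of answers.

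The sensitivity of \textsc{miniKanren} to direction has been addressed by dynamic reordering of conjuncts~\cite{RB18}, fair conjunction~\cite{LB}, other fair strategies~\cite{LMF}, partial deduction~\cite{VBB}, neural guidance~\cite{Zhang}, and pruning with best-first enumeration~\cite{Kudasov}. These methods change the evaluator or specialize the program. Our results show that, for the time to answers, their advantage over the best single pure definition is at most polynomial. We make no such claim about their effect on termination. Kiselyov et al.~\cite{KBFS} construct by hand pure arithmetic relations which work in all modes, with termination as the main concern.

The simulation of Turing machines by Horn clauses, which underlies Lemma~\ref{lem:ground}, goes back to T\"arnlund~\cite{Tarnlund}. It takes a ground input and so does not give access to the instantiation of a query. Debray and Warren~\cite{DW} remove common uses of cut from source programs by having the compiler insert them, so the executed program remains impure. In functional programming, Pippenger~\cite{Pippenger} separated pure from impure Lisp on an online problem, and Bird, Jones and de Moor~\cite{BJM} showed that lazy evaluation closes this particular gap. Interleaving plays a similar role in Theorem~\ref{thm:sep}.

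Two of our ingredients are borrowed ideas. That a race between threads can reveal information which a program may not read directly is known from the study of timing leaks, for example by Smith and Volpano~\cite{SV}. Running all algorithms in parallel and checking their outputs is Levin's method~\cite{Levin}. We are not aware of earlier work which uses races to implement impure tests in a pure logic language, or which characterizes its answer streams on arbitrary queries.

\section{Conclusion and Future Work}

We have shown that the fixed scheduler of core \textsc{miniKanren} can be programmed from within the pure language. Up to repetitions and polynomial overhead, it realizes exactly the fair solvers. Depth-first and breadth-first search do not have this property.

Several questions remain. Our proofs count the steps of the semantics of~\cite{RVB}, and we have not carried them over to implementations which switch branches less often. We made no attempt to reduce the polynomial overhead, and it would be interesting to know whether shallow races are useful in real programs. Finally, the proofs are not mechanized. The \textsc{Coq} development of~\cite{RVB} is a natural setting for doing so.

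\appendix

\section{Details of Proofs}
\label{app}

\subsection{Proof of Lemma~\ref{lem:time}}

Each step of a sum is a step of one summand. Each step in the trace of $s\otimes g$ is a step of $s$ or of one thread, and only threads give answers. A state ends when all its components have ended. Together with the rule for $\oplus$, this proves (1), (2) and the last sentence of (3).

We prove the first bound in (3) by induction on $i$. If $i=1$, then after one step the thread $\st{g,e}$ is either the whole state or its left summand. So $e'$ appears by step $1+(2u-1)\le2(u+1)-1$. If $i>1$, then after one step the state is $s'\otimes g$ or $\st{g,e_0}\oplus(s'\otimes g)$, where $s'$ gives $e$ at step $i-1$. So $e'$ appears by step
\[
1+2\,(2^{i-1}(u+1)-1)=2^i(u+1)-1.
\]
If $e$ is the first answer, no sum is created before step $i$, and the bound is $i+(2u-1)$.

We prove (4) for all states $\st{g,e}$ by induction on $N$. A unification has $N=1$ and answers at step $1<\tw(1)$. For a fresh variable, a call or a disjunction, the answer appears by step $1+2(\tw(N-1)-1)<\tw(N)$. For a conjunction, the branch splits into successful branches of the two conjuncts, each of length at most $N-2$. Put $m=\tw(N-2)$. By (3) with $i,u\le m-1$, the answer appears by step $2^{m-1}m<2^{2m}\le2^{2^m}=\tw(N)$.\qed

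\subsection{Proof of Lemma~\ref{lem:ground}}

The relation has three phases. It first writes the inputs in prefix notation, by structural recursion with an accumulator. It then runs a Turing machine for $f$, keeping the tape as two lists and using one case for each kind of transition. Finally, it parses the output by recursive descent.

Each definition selects exactly one of finitely many mutually exclusive patterns of its ground arguments. All other unifications bind output variables or newly allocated ones. By induction on the computation, every call has exactly one answer. The number of calls is polynomial, and by Lemma~\ref{lem:time}(1) each contributes a bounded number of steps. To delay the answer, we let the machine idle before it halts. Every step of the machine takes at least one step of the trace.\qed

\subsection{The Decoder}

Number the constructors $C_1,\dots,C_J$. The code of $v_i$ is $\Cons(0,i)$. The code of $C_j(t_1,\dots,t_k)$ is $\Cons(j,[d_1,\dots,d_k])$, where $d_1,\dots,d_k$ are the codes of the arguments. In the following definitions $k$ denotes the arity of $C_j$.
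\[
\begin{array}{l}
\rel{nth}(i,w,y)=\fresh a\,w'.\,\Big(w\equiv\Cons(a,w')\wedge\big((i\equiv0\wedge y\equiv a)\;\vee\\
\qquad\fresh i'.\,(i\equiv S(i')\wedge\rel{nth}(i',w',y))\big)\Big)\\[1mm]
\rel{build}(d,w,y)=\big(\fresh i\,.\,(d\equiv\Cons(0,i)\wedge\rel{nth}(i,w,y))\big)\;\vee\\
\qquad\bigvee_{j=1}^{J}\fresh d_1\dots d_k\,y_1\dots y_k\,.\,\big(d\equiv\Cons(j,[d_1,\dots,d_k])\\
\qquad\qquad{}\wedge y\equiv C_j(y_1,\dots,y_k)\wedge\rel{build}(d_1,w,y_1)\wedge\dots\wedge\rel{build}(d_k,w,y_k)\big)
\end{array}
\]
The second argument is an open-ended list whose $i$-th element stands for $v_i$. The relation $\rel{nth}$ extends it with new variables when necessary, so equal indices receive the same element and different positive indices receive different variables. Both relations select their case by a ground argument. Every other unification is solved by binding new variables only, so it succeeds and does not instantiate the head $x$ of the list. By induction on the code there is exactly one answer, and it is the one described in Section~\ref{sec:equiv}. There are $O(|d|)$ calls, so by Lemma~\ref{lem:time}(1) the trace has length $O(|d|)$.

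\end{document}
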